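# On the rate of convergence of alternating minimization when the smoother block varies from point to point

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rates of alternating minimization for a convex function of two blocks, plus block-separable non-smooth terms, are governed by the smaller of two block Lipschitz constants. We ask whether one and the same block has to be the smoother one everywhere, and show that it does not. In arbitrary Banach spaces, suppose that at every point of the space the curvature in at least one block is at most $L$. Then the known rates for (i) quasi-strong convexity, (ii) quadratic functional growth and (iii) plain convexity with a finite level-set radius hold, to leading order, with this $L$. Both Lipschitz constants may be infinite. In cases (ii) and (iii), the smoother block may also be chosen separately under a sum or an integral. For $C^2$ couplings with bounded mixed derivatives, one may even choose at each point which part of the Hessian counts as block-separable. In cases (ii) and (iii) this costs at most a logarithmic factor, and a three-dimensional example of type (ii) shows that the logarithm is necessary.

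**Keywords** Convex optimization · Alternating minimization · Rate of convergence · Pointwise smoothness · Banach spaces

## 1 Introduction

Alternating minimization solves a problem with two blocks of variables by minimizing exactly over one block at a time. It is a standard way of decoupling two-field problems, and a single smooth block suffices for it to converge at a guaranteed rate. If $L_1,L_2$ are the Lipschitz constants of the partial derivatives, the bounds of Beck and Tetruashvili [2] and Beck [1] depend only on $\min\{L_1,L_2\}$. Both [3] extended them to Banach spaces, to problem-dependent semi-norms and to relaxations of strong convexity.

Related work covers majorized block updates [7], the Polyak–Łojasiewicz condition [11], computer-assisted worst-case bounds [8], and randomized methods that ignore the least smooth block [5]. For quadratic couplings, Park [10] has determined the exact contraction factor. To our knowledge, all bounds that disregard one block fix this block in advance.

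This is restrictive when the stiff field changes with the state or with the material. Let $L_i(z)$ denote the curvature in block $i$ at the point $z$. The question of this paper is whether

$$\min_{i}\ \sup_z\ L_i(z)\qquad\text{can be replaced by}\qquad \sup_z\ \min_{i}\ L_i(z).$$

The usual argument gives no answer. It requires a curvature bound for one block along a whole segment, whereas the roles of the blocks may now switch arbitrarily often along that segment.

We show that the replacement is valid if the supremum is taken over the whole space. This holds under quasi-strong convexity (Sect. 3), quadratic growth (Sect. 4) and plain convexity (Sect. 5), without loss in the leading constants of [3]. In the last two cases the minimum can also be moved inside sums and integrals. The latter has a classical counterpart for linear problems, the elementwise estimation of the strengthened Cauchy–Schwarz constant [6].

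The main tool is a pointwise version of the block cocoercivity inequality [8, Lemma 2.2]. We prove it by touching the graph from below, as in the theory of viscosity solutions [4].

The model in [3] involves a second global choice, the splitting of the objective into a coupling and a block-separable part. In Sect. 6 we localize this choice for $C^2$ couplings and find that it has a logarithmic price, which is sharp. Examples and concluding remarks follow in Sects. 7 and 8.

## 2 Alternating minimization under pointwise block smoothness

As in [3], we consider

$$\min\{H(x)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\mid x\in\mathcal B:=\mathcal B_1\times\mathcal B_2\}.\tag{1}$$

The following properties are assumed throughout.

- (P1) Each $\mathcal B_i$ is a real Banach space, and $g_i:\mathcal B_i\to\mathbb R\cup\{\infty\}$ is proper and convex. We set $\mathcal D:=\operatorname{dom}g_1\times\operatorname{dom}g_2$.
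- (P2) The function $f:\mathcal B\to\mathbb R$ is convex, and Fréchet differentiable at each point of $\mathcal D$.
- (P3) The solution set $X$ is non-empty, with optimal value $H^*$, and the subproblems below have minimizers.

**Algorithm 1** Start from $x^0\in\mathcal D$ with $x_2^0\in\arg\min H(x_1^0,\cdot)$. For $k\ge0$, choose

$$x_1^{k+1}\in\arg\min H(\cdot,x_2^k),\qquad x_2^{k+1}\in\arg\min H(x_1^{k+1},\cdot).$$

Write $x^{k+1/2}:=(x_1^{k+1},x_2^k)$ and $H^k:=H(x^k)$.

A *half-step* is a pair $x,y$ of consecutive members of $x^0,x^{1/2},x^1,\dots$. Its errors are $\Delta:=H(x)-H^*$ and $\Delta^+:=H(y)-H^*$. All assumptions are symmetric in the blocks, so in proofs we take the first block to be the updated one. Then $y_2=x_2$, and optimality of $y_1$ and of $x_2$ gives

$$-\nabla_1f(y)\in\partial g_1(y_1),\qquad-\nabla_2f(x)\in\partial g_2(x_2).\tag{2}$$

We identify $h_1$ with $(h_1,0)$ and $h_2$ with $(0,h_2)$. For a convex function $\phi$, let

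$$D_\phi(z,x):=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle,$$

$$Q_\phi(z;d):=\liminf_{t\downarrow0}\frac{\phi(z+td)-2\phi(z)+\phi(z-td)}{t^2}.$$

The curvature $Q_\phi\in[0,\infty]$ is defined at every point, and equals $\nabla^2\phi(z)[d,d]$ if $\phi$ is $C^2$.

- (A1) The spaces $\mathcal B$ and $\mathcal B_i$ carry semi-norms with $\|h_i\|_i\le\|h\|$ for $i=1,2$.

The constants $\beta_i$ of [3] are absorbed into $\|\cdot\|_i$, so our $L_i$ corresponds to $L_i/\beta_i$ there. Distances refer to $\|\cdot\|$. We replace the Lipschitz assumption by either of the following, where $0<L<\infty$.

- (A2a) For every $z\in\mathcal B$ there is an $i\in\{1,2\}$ such that $Q_f(z;h_i)\le L\|h_i\|_i^2$ for all $h_i\in\mathcal B_i$.
- (A2b) The coupling has the form
$$f(x)=\int_\Xi W_\xi\big(A_1x_1(\xi),A_2x_2(\xi)\big)\,d\mu(\xi),$$
with an integrable integrand for every $x\in\mathcal B$. Here $A_i$ maps $\mathcal B_i$ linearly to functions on $\Xi$, defined almost everywhere, with values in a Banach space $E_i$. Each $W_\xi:E_1\times E_2\to\mathbb R$ is convex and differentiable. For every $h\in\mathcal B$ there is an integrable $\lambda_h$ with
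$$\sup_{z\in E_1\times E_2}\ \min_{i}\ Q_{W_\xi}\big(z;A_ih_i(\xi)\big)\le\lambda_h(\xi)\quad\text{a.e.},\qquad\int_\Xi\lambda_h\,d\mu\le L\|h\|^2 .$$

In (A2b), the smoother block may depend on $\xi$, on the state $z$ and on the direction $h$. In particular, a finite sum of differentiable convex functions satisfying (A2a) satisfies (A2b), with the sum of their constants.

## 3 Linear convergence under quasi-strong convexity

We first assume quasi-strong convexity in the sense of [3, 9]:

- (A3a) There is $\sigma>0$ such that every $x\in\mathcal D$ has a nearest point $\bar x\in X$ with $D_f(\bar x,x)\ge\frac\sigma2\|\bar x-x\|^2$.

**Theorem 1** (Q-linear convergence under quasi-strong convexity) *Assume (A1), (A2a) and (A3a). Then, for all $k\ge0$,*

$$H^{k+1}-H^*\le\Big(1+\frac\sigma L\Big)^{-2}(H^k-H^*).$$

The proof rests on two lemmas. The first says that a small Bregman distance forces one of the two partial derivatives to change little.

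**Lemma 1** *Let $\phi:E_1\times E_2\to\mathbb R$ be convex and differentiable at $x$ and $y$. Let $h_i\in E_i$, and suppose that $\min_iQ_\phi(z;h_i)\le\lambda<\infty$ for all $z\in x+\operatorname{span}\{h_1,h_2\}$. Then*

$$\min_{i=1,2}\ \langle\nabla\phi(y)-\nabla\phi(x),h_i\rangle^2\le2\lambda\,D_\phi(x,y).$$

**Proof** Put $e:=D_\phi(x,y)$ and $a_i:=\langle\nabla\phi(y)-\nabla\phi(x),h_i\rangle$. For $s\in\mathbb R^2$, define $F(s):=D_\phi(x+s_1h_1+s_2h_2,x)$. This function is convex and continuous. The tangent planes of $\phi$ at $x$ and $y$ give

$$F(0)=0,\qquad F(s)\ge\max\{0,\ a\cdot s-e\}.$$

Fix $\delta,\varepsilon>0$, put $\bar e:=e+\delta$, and consider the Huber-type function

$$B(s):=\max_{0\le\theta\le1}\{\theta(a\cdot s+\delta)-\bar e\,\theta^2\}.$$

The open strip $S:=\{0<a\cdot s+\delta<2\bar e\}$ contains the origin. On $S$ we have $B(s)=(a\cdot s+\delta)^2/(4\bar e)\in(0,\bar e)$. Outside $S$, the function $B$ equals $0$ or $a\cdot s-e$, so $B\le F$ there.

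Consequently $\Phi(s):=F(s)-B(s)+\varepsilon|s|^2$ satisfies $\Phi(s)\ge\varepsilon|s|^2-\bar e$ and has a minimizer $s^*$. Since $\Phi(s^*)\le\Phi(0)<0$, this minimizer lies in $S$.

The second differences of $\Phi$ at $s^*$ are non-negative, and $B$ is quadratic near $s^*$. Hence, at $z^*:=x+s_1^*h_1+s_2^*h_2$,

$$Q_\phi(z^*;h_i)\ge\frac{a_i^2}{2\bar e}-2\varepsilon\qquad\text{for both }i=1,2.$$

It follows that $\min_ia_i^2\le2\bar e(\lambda+2\varepsilon)$. Now let $\delta,\varepsilon\to0$. $\square$

The second lemma says that either partial derivative controls the error, so we need not know which one Lemma 1 selects.

**Lemma 2** *For a half-step $x,y$ updating the first block, put $p:=\nabla f(y)-\nabla f(x)$ and $e:=D_f(x,y)$. Then $e\le\Delta-\Delta^+$. For all $z\in X$ and $h:=z-x$,*

$$\Delta^+\le T:=-\langle p,h_2\rangle-D_f(z,y)=\langle p,h_1\rangle-D_f(z,x)-e.\tag{3}$$

**Proof** By the first inclusion in (2),

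$$H(x)-H(y)=e+g_1(x_1)-g_1(y_1)+\langle\nabla_1f(y),x_1-y_1\rangle\ge e.$$

By both inclusions,

$$\begin{aligned}H(z)-H(y)&\ge f(z)-f(y)-\langle\nabla_1f(y),z_1-y_1\rangle-\langle\nabla_2f(x),h_2\rangle\\&=D_f(z,y)+\langle p,h_2\rangle .\end{aligned}$$

The equality in (3) is the three-point identity $D_f(z,x)-D_f(z,y)=\langle p,h\rangle-e$. $\square$

**Proof of Theorem 1** Consider a half-step. Let

$$r_1:=\|\bar x-x\|,\quad r_2:=\|\bar y-y\|,\quad d_1:=\bar x_1-x_1,\quad d_2:=\bar y_2-y_2 .$$

Use the second form of $T$ with $z=\bar x$, and the first form with $z=\bar y$. Together with (A3a), this gives

$$\Delta^+\le|\langle p,d_i\rangle|-\frac\sigma2r_i^2\qquad\text{for both }i=1,2.$$

By (A1) and (A2a), Lemma 1 applies with $\lambda=L$ to $h_i=d_i/(r_i+\eta)$, for any $\eta>0$. Letting $\eta\to0$, we obtain $|\langle p,d_i\rangle|\le\sqrt{2Le}\,r_i$ for at least one $i$. For this index,

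$$\Delta^+\le\sqrt{2Le}\,r_i-\frac\sigma2r_i^2\le\frac L\sigma\,e\le\frac L\sigma(\Delta-\Delta^+).$$

Thus each half-step multiplies the error by at most $(1+\sigma/L)^{-1}$. $\square$

The rate is sharp to first order in $\sigma/L$. For $0<\rho<1$, take $f=\frac12(x_1^2+x_2^2)-\rho x_1x_2$ and $g_i=0$, with $\|x\|^2=2f(x)$ and $\|x_i\|_i^2=(1-\rho^2)x_i^2$. Then $\sigma=1$, $L=(1-\rho^2)^{-1}$, and each half-step contracts by exactly $\rho^2=1-\sigma/L$.

## 4 Linear convergence under quadratic functional growth

We next require only growth of the objective:

- (A3b) There is $\kappa>0$ such that $H(x)-H^*\ge\frac\kappa2\operatorname{dist}(x,X)^2$ for all $x\in\mathcal D$.

**Theorem 2** (Q-linear convergence under quadratic growth) *Assume (A1), (A3b), and either (A2a) or (A2b). Then, for all $k\ge0$,*

$$H^{k+1}-H^*\le\bigg(\frac{2}{1+\sqrt{1+\kappa/L}}\bigg)^2(H^k-H^*).$$

For small $\kappa/L$, the factor per half-step is $1-\kappa/(4L)+O(\kappa^2/L^2)$. The corresponding factors in [3] are $1-\kappa/(8L_i)$. The theorem follows from a descent estimate that does not involve growth.

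**Lemma 3** *Assume (A1), and either (A2a) or (A2b). Then every half-step satisfies*

$$(\Delta^+)^2\le2L\,\operatorname{dist}(x,X)^2\,(\Delta-\Delta^+).\tag{4}$$

**Proof** Fix $z\in X$ and use the notation of Lemma 2. Its two forms of $T$ show that $T\le\min_i|\langle p,h_i\rangle|$. Under (A2a), Lemma 1 with $\lambda=L\|h\|^2$ therefore gives

$$T\le\sqrt{2Le}\,\|h\|.\tag{5}$$

Under (A2b), directional derivatives commute with the integral. Indeed, the difference quotients of a convex function lie between their values at $t=-1$ and $t=1$, so dominated convergence applies. Hence $T=\int T_\xi\,d\mu$ and $e=\int e_\xi\,d\mu$, where $T_\xi,e_\xi$ are the same expressions formed with $W_\xi$ at the images of $x,y,z$.

The three-point identity holds for each $W_\xi$. Lemma 1 thus yields $T_\xi\le\sqrt{2\lambda_h(\xi)e_\xi}$ almost everywhere, and the Cauchy–Schwarz inequality gives (5) again.

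Combining (5) with Lemma 2 and taking the infimum over $z\in X$ proves (4). $\square$

**Proof of Theorem 2** We may assume $\Delta>0$. By (4) and (A3b), the ratio $\theta:=\Delta^+/\Delta$ satisfies $\theta^2\le\frac{4L}\kappa(1-\theta)$. Hence $\theta\le2/(1+\sqrt{1+\kappa/L})$. $\square$

**Remark 1** (Smoothness near the level set) Suppose that (A2a) is only known at the points $x+h$ with $H(x)\le H^0$ and $\|h_1\|_1,\|h_2\|_2\le\rho$. Then (4) and the half-step estimate of Theorem 1 hold with $2L$ in place of $L$ whenever $\Delta-\Delta^+<L\rho^2/2$. This excludes at most $2(H^0-H^*)/(L\rho^2)$ half-steps.

To see this, normalize $\|h_i\|_i\le1$ in the proof of Lemma 1 and fix $\varepsilon=L/2$. From $\Phi(s^*)<0$ we get $|s^*|^2<2\bar e/L\le\rho^2$ for small $\delta$. So $z^*$ is one of the admissible points, and $\min_ia_i^2\le4Le$.

## 5 Sublinear convergence without a growth condition

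In the plain convex case, we assume a finite radius of the initial level set:

- (A3c) There is $0<R<\infty$ such that $\operatorname{dist}(x,X)\le R$ whenever $H(x)\le H^0$.

**Theorem 3** (Sublinear convergence) *Assume (A1), (A3c), and either (A2a) or (A2b). Let*

$$m^*:=\Big\lceil\log_2\log_2\max\Big\{2,\frac{H^0-H^*}{2LR^2}\Big\}\Big\rceil .$$

*Then, for all $k\ge m^*/2$,*

$$H^k-H^*\le\frac{4LR^2}{2k+1-m^*}.$$

The leading term $2LR^2/k$ is the one obtained in [3] when both blocks have Lipschitz constant $L$.

**Proof** Put $a_n:=(H(x^{n/2})-H^*)/(2LR^2)$. By (4), we have $a_{n+1}+a_{n+1}^2\le a_n$. In particular $a_{n+1}\le\sqrt{a_n}$, so $a_{m^*}\le2$.

For $n\ge m^*$ it follows that $a_{n+1}\le1$. As long as $a_{n+1}>0$,

$$\frac1{a_{n+1}}-\frac1{a_n}\ge\frac1{1+a_{n+1}}\ge\frac12 .$$

Summation gives $a_n\le2/(n+1-m^*)$. Take $n=2k$. $\square$

## 6 Logarithmic loss under a pointwise splitting

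Algorithm 1 depends only on $H$, and block-separable curvature can be assigned either to $f$ or to $g_1+g_2$. We now let this assignment vary with the point too. For $f$ of class $C^2$, write

$$a:=\nabla^2f(z)[h_1,h_1],\qquad b:=\nabla^2f(z)[h_1,h_2],\qquad c:=\nabla^2f(z)[h_2,h_2].$$

Suppose that we subtract a non-negative diagonal matrix from $\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)\ne0$ while keeping it positive semidefinite. The smaller diagonal entry can then be lowered to $b^2/\max\{a,c\}$, and no further. This suggests the following assumption.

- (A2c) The function $f$ is $C^2$ on an open set containing $\mathcal D$. There are constants $0<K\le M<\infty$ such that, for all $z\in\mathcal D$ and $\|h_1\|_1,\|h_2\|_2\le1$,
$$b^2\le K\max\{a,c\},\qquad|b|\le M.\tag{6}$$

Since $b^2\le ac$, the first inequality holds with $K=L$ wherever the condition in (A2a) does. Unlike (A2a), assumption (A2c) concerns only feasible points.

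**Theorem 4** (Rates under a pointwise splitting) *Assume (A1) and (A2c). Then (4) holds with*

$$L:=36K\Big(1+\log\frac MK\Big).$$

*With this $L$, the conclusion of Theorem 2 holds under (A3b), and that of Theorem 3 holds under (A3c).*

The proof reduces to an inequality on the unit square.

**Lemma 4** *Let $F\in C^2([0,1]^2)$ be convex and non-negative with $F(0,0)=0$. Suppose that $F_{st}^2\le K(F_{ss}+F_{tt})$ and $|F_{st}|\le M$, where $0<K\le M$. With $L$ as in Theorem 4,*

$$F(\gamma,0)\le\gamma F(1,1)+\frac L2\,\frac{\gamma^2}{1-\gamma}\qquad\text{for }0<\gamma<1 .$$

**Proof** First let $\gamma\ge\frac12$. Put $I:=\iint|F_{st}|$ and $G(s):=\min\{(1-\gamma)s,\gamma(1-s)\}$. Then

$$\begin{aligned}S(t)&:=(1-\gamma)F(0,t)+\gamma F(1,t)-F(\gamma,t)\\&=\int_0^1G\,F_{ss}\,ds=-\int_0^1G'F_s\,ds .\end{aligned}$$

Since $|G'|\le\gamma$, we have $|S(t)-S(0)|\le\gamma I$. Averaging over $t$ gives

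$$\gamma F(1,0)-F(\gamma,0)\ge\iint G(s)F_{ss}-\gamma I .$$

The same estimate holds with the variables exchanged. Moreover, $F(1,0)+F(0,1)-F(1,1)\le I$.

Let $d(s,t)$ denote the distance to the boundary of the square. Both $G(s)$ and $G(t)$ are at least $(1-\gamma)d$. Combining the three estimates,

$$\begin{aligned}F(\gamma,0)+F(0,\gamma)-\gamma F(1,1)&\le\iint\Big(3\gamma|F_{st}|-\frac{(1-\gamma)d}KF_{st}^2\Big)\\&\le\frac{\gamma^2}{1-\gamma}\iint\min\Big\{3M,\frac{9K}{4d}\Big\}.\end{aligned}$$

The distribution of $d$ on $[0,\frac12]$ has density at most $4$. Splitting at $d=K/(2M)$ bounds the last integral by $6K+9K\log(M/K)\le L/4$. As $F(0,\gamma)\ge0$, the claim follows for $\gamma\ge\frac12$, even with $L/4$ in place of $L/2$.

For $\gamma<\frac12$, apply the case $\frac12$ to $F(2\gamma s,2\gamma t)/(4\gamma^2)$, which satisfies the same hypotheses. By convexity,

$$F(\gamma,0)\le\tfrac12F(2\gamma,2\gamma)+\tfrac L2\gamma^2\le\gamma F(1,1)+\tfrac L2\gamma^2 .\qquad\square$$

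**Proof of Theorem 4** Consider a half-step, and let $z\in X$, $h:=z-x$ and $r>\|h\|$. The points $x+sh_1+th_2$ with $s,t\in[0,1]$ lie in $\mathcal D$. Therefore Lemma 4 applies to $F(s,t):=r^{-2}D_f(x+sh_1+th_2,x)$.

As in [3], we compare $y$ with the test point $x+\gamma h_1$. Convexity of $g_1$ and the second inclusion in (2) give, respectively,

$$H(y)-H(x)\le\gamma\big[\langle\nabla_1f(x),h_1\rangle+g_1(z_1)-g_1(x_1)\big]+r^2F(\gamma,0),$$

$$\langle\nabla_1f(x),h_1\rangle+g_1(z_1)-g_1(x_1)\le-\Delta-r^2F(1,1).$$

Hence $\Delta^+-\Delta\le-\gamma\Delta+\frac{Lr^2}2\frac{\gamma^2}{1-\gamma}$. In terms of $\nu:=\gamma/(1-\gamma)\in(0,\infty)$, this reads

$$\Delta^+\le\frac{\Delta-\Delta^+}{\nu}+\frac{Lr^2}2\,\nu .$$

Taking the infimum over $\nu$, $r$ and $z$ proves (4). The proofs of Theorems 2 and 3 use smoothness only through (4). $\square$

### 6.1 Sharpness of the logarithm

One might expect $M$ to be removable, at least if the first inequality in (6) holds on the whole space. This is false.

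**Theorem 5** (The logarithm is necessary) *For every integer $N\ge7$ there is an instance of (1) on $\mathbb R\times\mathbb R^2$, with Euclidean norms and $f\in C^2(\mathbb R^3)$, such that:*

1. *(A2c) holds with $K=1600$ and $M=e^{3N}$, and the first inequality in (6) holds at all $z\in\mathbb R^3$;*
2. *(A3b) holds with $\kappa=1/120$;*
3. *for a suitable initial guess, the iterates are uniquely determined and*
$$H^k-H^*\ge\tfrac13(H^0-H^*)\qquad\text{for all }k\le N/2 .$$

Thus, with $K$ and $\kappa$ fixed, the number of iterations needed to reduce the error by a constant factor can be of order $\log(M/K)$. This matches Theorem 4. The idea is to force the second block onto the vertices of a polygon, where the coupling is stiff.

**Proof** *Step 1: Construction.* Write $x_1=u$ and $x_2=v=(r,s)$. Define

$$\tau(v):=Ns-r^2,\qquad\omega(t):=5+\log(1+1/t)\quad(t>0).$$

Then $\omega'<0$ and $\omega''\ge(\omega')^2$. For $j=N,\dots,2N$, let $\tau_j:=1/(e^{j-6}-1)\in(0,1)$, so that $\omega(\tau_j)=j-1$. Put

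$$v_j:=\big(j,(j^2+\tau_j)/N\big),\qquad P:=\operatorname{conv}\{v_N,\dots,v_{2N}\}.$$

Let $g_1$ and $g_2$ be the indicator functions of $[N,2N]$ and $P$. For a convex combination $v=\sum_l\theta_lv_l$,

$$\tau(v)=\sum_l\theta_l\big(\tau_l+(l-r)^2\big)\ge\tau_{2N}+\operatorname{dist}(r,\mathbb Z)^2 .\tag{7}$$

Hence $w(v):=\omega(\tau(v))$ is bounded on $P$ by $\bar\omega(r):=\omega(\tau_{2N}+\operatorname{dist}(r,\mathbb Z)^2)$. Moreover,

$$25\le m:=\int_0^1\bar\omega^2\,dr\le2\int_0^{1/2}\big(6+2\log(1/t)\big)^2dt\le100 .$$

Define $\psi\in C^2(\mathbb R)$ by $\psi(0)=\psi'(0)=0$ and $\psi''=\frac14(\bar\omega^2/m-1)$. Since $\psi''$ is even and $1$-periodic with mean zero, $\psi$ is even and $1$-periodic. On $[0,\frac12]$, the derivative $\psi'$ is concave and vanishes at both ends. Thus $\psi\ge0$, and $\psi=0$ on $\mathbb Z$.

On the open convex set $\{\tau>0\}$, which contains $\mathcal D$, put

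$$f(u,v):=\tfrac12w(v)(u-r)^2+\tfrac12u^2+\psi(r)+\tfrac1{16}\tau(v).$$

*Step 2: Second derivatives.* Let dots denote derivatives along a straight line, and put $q:=u-r$. Since $\tau$ is concave, $\ddot w\ge\dot w^2$. Using $w\ge5$ and $2|\dot wq\dot q|\le\frac14\dot w^2q^2+4\dot q^2$, we obtain

$$\begin{aligned}\ddot f&=w\dot q^2+2\dot wq\dot q+\tfrac12\ddot wq^2+\dot u^2+\big(\psi''-\tfrac18\big)\dot r^2\\&\ge\dot q^2+\dot u^2-\tfrac38\dot r^2+\tfrac14\dot w^2q^2+\frac{\bar\omega^2}{4m}\dot r^2\\&\ge\tfrac1{12}(\dot u^2+\dot r^2)+\tfrac14\dot w^2q^2+\frac{\bar\omega^2}{4m}\dot r^2 .\end{aligned}\tag{8}$$

In particular, $f$ is convex. The mixed derivative is $b=\dot u(\dot wq-w\dot r)$.

Now let $|\dot u|,|\dot v|\le1$. On a neighbourhood of $P$ we have $w^2\le2\bar\omega^2$. There, (8) applied to the direction $(0,\dot v)$ gives

$$b^2\le2\dot w^2q^2+4\bar\omega^2\dot r^2\le16m\,c\le1600\,c .$$

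On $\mathcal D$ we have $|q|\le N$, $w\le2N$, $|\dot\tau|\le5N$ and $|\omega'(\tau)|\le e^{2N}$. Hence $|b|\le5N^2e^{2N}+2N\le e^{3N}$.

*Step 3: Extension to $\mathbb R^3$.* Let $C$ be a compact convex set in a Euclidean space, and let $V\supset C$ be open. Choose finitely many open balls containing $C$, with centres $c_l$ and radii $\rho_l$, such that the intersection of their closures lies in $V$. Set

$$\Psi_{C,V}:=\sum_l\vartheta(|\cdot-c_l|-\rho_l),$$

where $\vartheta\in C^2(\mathbb R)$ vanishes on $(-\infty,0]$ and $\vartheta''(t)=\min\{t,1\}$ for $t>0$. This function is convex and $C^2$, and it vanishes near $C$. Its Hessian is bounded, and is uniformly positive definite outside $V$.

Multiply $f$ by a smooth cut-off that is compactly supported in $\{\tau>0\}$ and equals one on a neighbourhood $V$ of $\mathcal D$. Then add a large multiple of $\Psi_{\mathcal D,V}$. The result is convex and $C^2$ on $\mathbb R^3$, with bounded Hessian. It equals $f$ on a product neighbourhood $V_1\times V_2$ of $\mathcal D$ on which $b^2\le1600c$.

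Finally, add large multiples of $\Psi_{[N,2N],V_1}(u)$ and $\Psi_{P,V_2}(v)$. This leaves $b$ unchanged, does not decrease $a$ or $c$, and ensures $b^2\le\max\{a,c\}$ outside $V_1\times V_2$. Nothing has changed near $\mathcal D$, so the first assertion follows.

*Step 4: The iterates.* For an integer $j\in[N,2N]$ and $v=\sum_l\theta_lv_l\in P$, (7) yields

$$\begin{aligned}H(j,v)-\tfrac12j^2&\ge\tfrac1{16}\big((j-r)^2+\tau(v)\big)\\&=\tfrac1{16}\sum_l\theta_l\big((l-j)^2+\tau_l\big)\ge\tfrac1{16}\tau_j .\end{aligned}$$

Equality holds throughout exactly for $v=v_j$. So $v_j$ is the unique minimizer of $H(j,\cdot)$.

The function $H(\cdot,v_j)$ equals $\frac{j-1}2(u-j)^2+\frac12u^2$ up to a constant. Its unique minimizer on $[N,2N]$ is $\max\{j-1,N\}$. Starting from $(2N,v_{2N})$, we therefore obtain

$$x^k=(2N-k,\ v_{2N-k})\qquad\text{for }0\le k\le N.$$

The point $x^*:=(N,v_N)$ is optimal in each block, so it solves (1). Write $v_N=(N,s_N)$. The inequalities $0\le s-s_N\le3(r-N)$ hold at every $v_j$, and hence on $P$. Together with (8), they give on $\mathcal D$

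$$H(x)-H^*\ge\tfrac1{24}\big((u-N)^2+(r-N)^2\big)\ge\tfrac1{240}\|x-x^*\|^2 .$$

This proves the second assertion. Lastly, $H^0-H^*\le\frac32N^2$, while $H^k-H^*\ge\frac58N^2-\frac1{16}\ge\frac12N^2$ for $k\le N/2$. $\square$

## 7 Examples with changing smoother block

**Dependence on the state.** Let $\zeta\in C^2(\mathbb R)$ be the smoothed hinge function that vanishes on $(-\infty,0]$ and has $\zeta''(t)=\max\{1-|t-1|,0\}$. On $\mathbb R\times\mathbb R$, consider the regularized penalty for two parabolic constraints,

$$f(x)=\zeta(x_1^2-x_2)+\zeta(x_2^2-x_1)+\tfrac\sigma2|x|^2 .$$

All entries of the Hessian are unbounded, so neither block has a finite Lipschitz constant on $\mathbb R^2$. However,

$$\partial_1^2f\le4x_1^2\,\zeta''(x_1^2-x_2)+3+\sigma,$$

and symmetrically for $\partial_2^2f$. If both $\zeta''(x_1^2-x_2)$ and $\zeta''(x_2^2-x_1)$ are non-zero, then $|x_1|,|x_2|\le2$. Thus (A2a) holds with $L=19+\sigma$. Theorem 1 gives one linear rate for all admissible $g_1,g_2$ and all initial guesses.

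**Dependence on the material.** Consider a heterogeneous, nonlinear version of the poroelastic coupling in [3, Sect. 6],

$$f(\mathbf u,\mathbf q)=\int_\Omega\varphi\big(\alpha(\xi)\nabla\cdot\mathbf u+\beta(\xi)\nabla\cdot\mathbf q\big)\,d\xi .$$

Here $\Omega$ is bounded, $\alpha,\beta\in L^\infty(\Omega)$, and $\varphi\in C^2(\mathbb R)$ satisfies $0\le\varphi''\le1$. As block semi-norms take the $L^2$ norms of the divergences, and set $\|h\|^2=\|h_1\|_1^2+\|h_2\|_2^2$. Choosing $\lambda_h=\min\{|\alpha\nabla\cdot h_1|^2,|\beta\nabla\cdot h_2|^2\}$ verifies (A2b) with

$$L=\operatorname*{ess\,sup}_\Omega\ \min\{\alpha^2,\beta^2\}.$$

The same constant works for every conforming discretization.

For instance, let $\varphi(t)=t^2/2$ and $\Lambda\ge1$. Let $(\alpha,\beta)$ equal $(1,\Lambda)$ in one subdomain and $(\Lambda,1)$ in the other. Then $L=1$, whereas $L_1=L_2=\Lambda^2$ in the same semi-norms. The bounds of Theorems 2 and 3 are independent of the contrast $\Lambda$ whenever $\kappa$, respectively $R$ and the initial error, are.

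## 8 Discussion and closing remarks

The analysis in [1, 3] fixes a smoother block and a splitting of the objective. We have localized both choices, with different outcomes. The smoother block may depend on the point at no cost in the leading constants. Under quadratic growth or plain convexity it may also depend on the summand and on the direction. The reason is that either partial derivative certifies the progress of a half-step, while convexity forces one of them to change little.

Localizing the splitting as well leads to the smaller constant $K$. For $C^2$ couplings with mixed derivatives bounded by $M$, the price is the factor $1+\log(M/K)$, and Theorem 5 shows that this order is exact under quadratic growth.

Theorems 1–3 use curvature information outside the feasible set, whereas [3] needs its Lipschitz bound only on $\mathcal D$. By Remark 1, a neighbourhood of the initial level set suffices for (A2a), up to a factor of two in $L$ and finitely many half-steps. If the condition in (A2a) is known only on $\mathcal D$, and $f$ is $C^2$ with bounded mixed derivatives, Theorem 4 applies with $K=L$. We do not know whether the logarithm is needed in that particular case.
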